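# Tiers in traffic light matrices: Comparative backtesting for any number of methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

A traffic light matrix displays all pairwise comparative backtests of a collection of forecasting methods, each at one-sided level $\eta$ and with no adjustment for multiplicity. Such a matrix often splits into tiers: every method above some line passes against every method below it. We ask how often this pattern misleads when the data determine the number and position of the lines. For Gaussian test statistics, the probability that any method is placed in a tier above a standard model that is at least as good is at most $(2+o(1))\eta$ as $\eta\to0$. This holds uniformly in the number of methods, their expected scores and their covariance, and the constant 2 cannot be improved. The bound is explicit. For a familywise error rate of 5%, the critical value 2.13 suffices however many methods are compared, while 1.96 is necessary. If each method is allowed $r$ exceptions, the worst-case error is of order $(r+1)\eta$. The results extend asymptotically to estimated variances and non-Gaussian scores.

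**Keywords**: comparative backtesting, traffic light matrix, multiple comparisons, model confidence set, rank verification, Gaussian isoperimetry

## 1 Introduction

A bank that develops a risk measurement procedure seldom has just one candidate. Different filters, innovation laws and tail estimators combine into many forecasting methods, and all are evaluated on the same losses. In the comparative backtest of Fissler et al. (2016), an internal model is tested against a standard model by the method of Diebold and Mariano (1995). The outcome is green, yellow or red. Nolde and Ziegel (2017) apply this test to every pair of methods and display the outcomes in a *traffic light matrix*. Their matrices contain up to 45 pairs, all tested at the unadjusted level of 5%.

An isolated green cell in a large matrix is weak evidence. However, several conclusions of Nolde and Ziegel rest on entire blocks of cells, as when one method fails against all the others. More generally, one can draw a line wherever all methods above it are green against all methods below it. We call the resulting groups *tiers*. The same rule, with rank tests, is used to group machine translation systems (Bojar et al., 2018), and it is related to the gap test of Tukey (1949). A line requires many significant results, but there are also many places where a line could appear. Does the risk of a misleading line grow with the number of methods?

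The usual treatments of multiplicity calibrate a maximum of test statistics. Examples are the comparisons with a benchmark of Dunnett (1955), White (2000) and Romano and Wolf (2005), the model confidence set of Hansen et al. (2011), and the confidence sets for ranks of Mogstad et al. (2024). Khosravi and Huo (2026) derive a different notion of tiers from simultaneously valid pairwise comparisons. With $m$ methods, the critical value for a studentized maximum can be of order $\sqrt{\log m}$.

The closest earlier work is on rank verification. Gutmann and Maymin (1987) showed that, for independent normal observations with equal variances, an unadjusted two-sided test between the two largest observations verifies the winner. Hung and Fithian (2019) and Goldwasser et al. (2025) gave extensions. These include a procedure that verifies ranks one at a time and stops at the first failure, and hence stops immediately if the two leaders cannot be separated. Sood (2025, Theorems 1 and 2) treats an arbitrary covariance matrix. In our terms, he proves that a line at a position *fixed in advance* appears and is incorrect with probability at most $2\eta$. Summing over positions gives $2m\eta$. We are not aware of an earlier bound that covers all positions and is independent of $m$.

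We prove such a bound for the error that matters to a regulator, namely the approval of some method that is no better than the standard model. It is asymptotically equal to $2\eta$, so that searching over all positions costs nothing to first order. It follows that the top tier is a confidence set for the best method. We also allow lines with exceptions. The required correction then depends on the number of exceptions, and still not on the number of methods.

Section 2 contains the definitions, the results and examples that show their limits. Section 3 gives numerical values, and Section 4 concludes. Proofs are in Appendices A and B.

## 2 Comparative backtesting of many methods

### 2.1 Preliminaries

Let $X_1,\dots,X_n$ be losses, and let method $i\in\{0,\dots,m\}$ issue forecasts $R_t^{(i)}$ of an elicitable risk measure. Method 0 is the standard model. For a consistent scoring function $S$, put
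$$
Y_i=-\frac1{\sqrt n}\sum_{t=1}^n S(R_t^{(i)},X_t),\qquad \mu_i=\mathbb E Y_i,\qquad \sigma_{ij}^2=\operatorname{var}(Y_i-Y_j).
$$
Thus a larger $\mu_i$ means a better method. Only differences of scores enter below, so the score of method 0 may be subtracted from all scores before any assumption is imposed. The Diebold–Mariano statistics are $T_{ij}=(Y_i-Y_j)/\hat\sigma_{ij}$, where $\hat\sigma_{ij}=\hat\sigma_{ji}$ estimates $\sigma_{ij}$.

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Fix $\eta\in(0,1/2)$ and $z=\bar\Phi^{-1}(\eta)$. We say that $i$ is *green against* $j$, and write $i\succ j$, if $T_{ij}>z$.

Until Section 2.3 we work in the *Gaussian model*
$$
Y\sim\mathcal N(\mu,\Sigma),\qquad \hat\sigma_{ij}=\sigma_{ij}>0\quad(i\ne j).\tag{2.1}
$$
The matrix $\Sigma$ is otherwise arbitrary and may be singular.

**Definition 1.** A non-empty proper subset $A$ of the methods is *dominant* if $i\succ j$ for all $i\in A$ and $j\notin A$.

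A dominant set consists of the $|A|$ methods with the largest $Y_i$, so dominant sets are nested. They divide the methods into ordered groups, the *tiers*. If there is no dominant set, all methods form a single tier.

One noisy method that is yellow against all others destroys every dominant set. This motivates a more tolerant notion.

**Definition 2.** Let $r\ge0$ be an integer. A set $A\subseteq\{1,\dots,m\}$ is *$r$-separated* if every $i\in A$ is green against method 0 and against all but at most $r$ of the methods in $\{1,\dots,m\}\setminus A$. The exceptions may depend on $i$.

A union of $r$-separated sets is $r$-separated, so there is a largest one, $\hat A_r$, which may be empty. To find it, start with all methods that are green against 0. Then repeatedly remove a method that has more than $r$ exceptions outside the current set.

We call the methods in $\hat A_r$ *approved*. For $r=0$, they are exactly the methods in tiers above the standard model. For $r\ge m-1$, they are all methods that are green against it. A *false approval* occurs if $\hat A_r$ contains some $i$ with $\mu_i\le\mu_0$.

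### 2.2 Tiers and false approvals

Define
$$
h_k=\bar\Phi^{-1}\Big(\min\Big\{\frac12,\frac{r+1}{k}\Big\}\Big),\qquad B_{r,m}(z)=\sum_{k=1}^m\bar\Phi(z+h_k),\qquad B_r(z)=\lim_{m\to\infty}B_{r,m}(z).
$$
Each term is at most $\eta$, so $B_{r,m}(z)$ never exceeds the Bonferroni bound $m\eta$. Unlike that bound, it converges as $m\to\infty$.

**Theorem 1.** *Consider the Gaussian model.*

1. *For all $m$, $\mu$ and $\Sigma$, the probability of a false approval is at most $B_{r,m}(z)$.*
2. *For all $z>0$,*
$$
B_r(z)\le (r+1)\,\frac{2\varphi(z)}{z}\Big(1+\frac{\sqrt{\pi/2}}{z}\Big).\tag{2.2}
$$
3. *The supremum over $m$, $\mu$ and $\Sigma$ of the probability of a false approval is at least $1-(1-\eta)^r(1-2\eta)$.*

Since $\varphi(z)/z\sim\eta$, for fixed $r$ the worst-case error lies between $(r+2+o(1))\eta$ and $(2r+2+o(1))\eta$ as $\eta\to0$. For tiers the two constants agree:
$$
\sup_{m,\mu,\Sigma}\mathbb P\big(\text{some } i \text{ with } \mu_i\le\mu_0 \text{ is in a higher tier than method } 0\big)=(2+o(1))\,\eta .
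$$

We describe the idea for $r=0$. The methods that are no better than the standard can be listed in a deterministic order such that the $k$th exceeds all its predecessors with probability at most $1/k$. If any of them is approved, the first approved one in the list exceeds all its predecessors *significantly*. Gaussian isoperimetry shows that significance turns the divergent series $\sum 1/k$ into a convergent one.

The parameter $r$ also covers selective reporting. Suppose that a bank tries $m$ methods and withholds at most $r$ of them after seeing the results. If the regulator approves the displayed methods in tiers above the standard model, then the approved set is $r$-separated in the full matrix. Hence $B_r(z)$ still bounds the error.

The next result needs no standard model. A method is *best* if it maximizes $\mu_i$.

**Theorem 2.** *Consider the Gaussian model.*

1. *For each fixed $j$, with probability at least $1-B_{0,m}(z)$, every method in a higher tier than $j$ is strictly better than $j$. In particular, a given best method is in the top tier with at least this probability.*
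2. *If all $\mu_i$ are equal, the probability of more than one tier is at most $2(B_0(z)-\eta)=(2+o(1))\eta$.*
3. *The top tier contains all best methods with probability at least $1-(2B_0(z)-\eta)$.*

Part 2 is sharp to first order, because two equally good methods fall into different tiers with probability $2\eta$. Part 3 is the coverage property required of a model confidence set. Replacing $Y$ by $-Y$ gives the corresponding statements about the bottom tier.

#### 2.2.1 Examples

**Example 1.** The constant 2 arises for actual Value-at-Risk forecasts. Let the $X_t$ be independent and identically distributed, with finite mean and a continuous, strictly increasing distribution function. Let $q$ be their $\alpha$-quantile, and use the score $S(y,x)=(1-\alpha)y+(x-y)_+$ with sample variances. Methods 0, 1 and 2 forecast $q$, $q+\varepsilon_n$ and $q-\varepsilon_n$, so that both competitors are strictly worse than the standard.

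Choose $\varepsilon_n>0$ with $n\mathbb P(|X_1-q|\le\varepsilon_n)\to0$. With probability tending to one, all daily score differences from method 0 equal $\pm\varepsilon_n(1-\alpha-1\{X_t>q\})$. Then $T_{10}=T_{12}=-T_{20}=-T_{21}$, and this statistic is asymptotically standard normal. One of the competitors therefore forms the top tier with probability tending to $2\eta$.

**Example 2.** Tiers can detect an improvement that a studentized maximum misses. Let $g_1,g_2,\dots$ be independent standard normal variables, and put $Y_0=0$ and $Y_1=\delta+g_1$ with $\delta>0$. For $2\le j\le m$, let $Y_j=\varepsilon_mg_j$, where $\varepsilon_m\sqrt{\log m}\to0$. These methods represent minor variants of the standard model. Then $T_{1j}\to\delta+g_1$ in probability, uniformly in $j$. Method 1 is approved with probability tending to $\Phi(\delta-z)$, the power of a single test.

In contrast, $T_{20},\dots,T_{m0}$ are independent standard normal. A step-down test based on $\max_jT_{j0}$ uses a critical value of order $\sqrt{\log m}$ until it has falsely approved one of these methods. Its power for method 1 is thus asymptotically no larger than its level.

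**Example 3.** Two stronger readings of the matrix are invalid. First, let the $Y_i$ be independent standard normal. The probability that some method is green against method 0 tends to one as $m\to\infty$, so single cells cannot be trusted.

Second, take $p$ pairs of methods, with independent errors of variance one and equal means within each pair. Let the distances between pairs tend to infinity. The probability that some line splits a pair tends to $1-(1-2\eta)^p$. Thus there is no bound independent of $m$ for the correctness of all lines at once. This is why Theorem 2(1) concerns a fixed method $j$.

### 2.3 Estimated variances and non-Gaussian scores

We now drop (2.1), and allow the joint law of forecasts and losses to depend on $n$. The first part of the next theorem applies to serially dependent scores. The second allows $m$ to be much larger than $n$.

**Theorem 3.**

1. *Let $m$ be fixed. Suppose that $Y-\mu$ converges in distribution to a centred normal vector $G$, and that $\hat\sigma_{ij}^2\to\operatorname{var}(G_i-G_j)>0$ in probability for all $i\ne j$. Then the error bounds of Theorems 1(1) and 2 hold for the upper limits of the error probabilities, however $\mu$ depends on $n$.*
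2. *Put $D_{t,ij}=S(R_t^{(j)},X_t)-S(R_t^{(i)},X_t)$. Suppose that the arrays $(D_{t,ij})_{i\neq j}$, $t=1,\dots,n$, are independent, that all $\sigma_{ij}>0$, and that*
$$
\kappa=\frac1n\sum_{t=1}^n\mathbb E\max_{i\ne j}\frac{|D_{t,ij}-\mathbb ED_{t,ij}|^3}{\sigma_{ij}^3}<\infty .
$$
*There is a universal constant $C$ such that, for $0<\varepsilon<z/4$, the probability of a false approval is at most*
$$
B_r(z-4\varepsilon)+\mathbb P\Big(\min_{i\ne j}\frac{\hat\sigma_{ij}}{\sigma_{ij}}<1-\frac\varepsilon z\Big)+C\,\frac{(r+1)^2\kappa\log^{7/2}(m+1)}{\varepsilon^3\sqrt n}.
$$

For fixed $r$, bounded $\kappa$ and uniformly consistent variance ratios, the bound $B_r(z)$ therefore remains asymptotically valid when $\log m=o(n^{1/7})$.

## 3 Numerical illustrations

### 3.1 Error bounds and critical values

Table 1 evaluates the bound for tiers. Its last column uses the first ten terms of the series and inequality (A.2) for the remainder.

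| $\eta$ | Attainable error $2\eta$ | $B_{0,5}$ | $B_{0,9}$ | $B_0$ |
|---|---|---|---|---|
| 0.05 | 0.100 | 0.136 | 0.149 | 0.178 |
| 0.025 | 0.050 | 0.066 | 0.070 | 0.079 |
| 0.01 | 0.020 | 0.026 | 0.027 | 0.029 |

*Table 1: Probability of a false approval for $r=0$. Upper bounds are rounded upwards.*

Table 2 gives critical values for a familywise error rate of 5%. The necessary values come from Theorem 1(3). The sufficient values come from the series for $r=0$ and from (2.2) otherwise. For comparison, the Bonferroni critical values for 9, 100 and 1000 competitors are 2.54, 3.29 and 3.89.

| Exceptions $r$ | 0 | 1 | 2 | 5 |
|---|---|---|---|---|
| Necessary $z$ | 1.96 | 2.12 | 2.24 | 2.44 |
| Sufficient $z$ | 2.13 | 2.45 | 2.58 | 2.80 |

*Table 2: Critical values for validity with any number of methods.*

### 3.2 A published traffic light matrix

Nolde and Ziegel (2017, Section 3.3) compare six methods for forecasting the 99% Value-at-Risk of the NASDAQ Composite index, with $\eta=0.05$. They report that the fully parametric normal method fails against all five others. It therefore forms the bottom tier on its own.

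Under the assumptions of Theorem 3(1), the bottom tier is a confidence set for the worst method with asymptotic error at most 0.136. Had the position of the line been fixed beforehand, the result of Sood (2025) would give 0.10. The remaining 0.036 pays for letting the data choose the position.

## 4 Discussion

The tiers of a traffic light matrix carry an error guarantee that its individual cells lack. A regulator who approves the methods in tiers above the standard model can use the critical value 2.13 for any number of candidates. The rule needs only the colours in the matrix, with no resampling and no further estimate of the joint covariance.

The guarantee has conditions. The standard model must be chosen in advance, and all but $r$ of the methods that were tried must be displayed. The normal approximation must also be adequate, which it need not be when exceedances are scarce (Coelho, 2026). Moreover, the rule approves nothing when the methods are linked by chains of yellow cells. It thus complements procedures based on maxima and does not dominate them.

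Two questions about constants remain open. For $r\ge1$, we have located the first-order constant only between $r+2$ and $2r+2$. For $r=0$, we do not know whether $2\eta$ itself is an upper bound at conventional levels. Remark A.1 shows that it is not one when $\eta$ is close to $1/2$.

## References

Bojar, O. et al. (2018). Findings of the 2018 Conference on Machine Translation (WMT18). *Proceedings of the Third Conference on Machine Translation*.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30, 207–216.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41, 2786–2819.

Coelho, R. (2026). Comparing tail forecasts: the number of exceedances is the sample size. arXiv:2610.40366.

Diebold, F. X. and Mariano, R. S. (1995). Comparing predictive accuracy. *J. Bus. Econom. Statist.* 13, 253–263.

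Dunnett, C. W. (1955). A multiple comparison procedure for comparing several treatments with a control. *J. Amer. Statist. Assoc.* 50, 1096–1121.

Fissler, T., Ziegel, J. F. and Gneiting, T. (2016). Expected shortfall is jointly elicitable with value at risk: implications for backtesting. *Risk*, January, 58–61.

Goldwasser, J., Fithian, W. and Hooker, G. (2025). Gaussian rank verification. arXiv:2501.14142.

Gutmann, S. and Maymin, Z. (1987). Is the selected population the best? *Ann. Statist.* 15, 456–461.

Hansen, P. R., Lunde, A. and Nason, J. M. (2011). The model confidence set. *Econometrica* 79, 453–497.

Hung, K. and Fithian, W. (2019). Rank verification for exponential families. *Ann. Statist.* 47, 758–782.

Khosravi, H. and Huo, X. (2026). Rank confidence sequences: anytime-valid leaderboards. arXiv:2609.32211.

Mogstad, M., Romano, J. P., Shaikh, A. M. and Wilhelm, D. (2024). Inference for ranks with applications to mobility across neighbourhoods and academic achievement across countries. *Rev. Econ. Stud.* 91, 476–518.

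Nolde, N. and Ziegel, J. F. (2017). Elicitability and backtesting: Perspectives for banking regulation. *Ann. Appl. Stat.* 11, 1833–1874. arXiv:1608.05498.

Peccati, G. and Turchi, N. (2023). The discrepancy between min–max statistics of Gaussian and Gaussian-subordinated matrices. *Stochastic Process. Appl.* 158, 315–341.

Romano, J. P. and Wolf, M. (2005). Stepwise multiple testing as formalized data snooping. *Econometrica* 73, 1237–1282.

Seidel, R. (1993). Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*, 37–67. Springer.

Sood, A. (2025). Powerful rank verification for multivariate Gaussian data with any covariance structure. arXiv:2503.01065.

Sudakov, V. N. and Tsirel'son, B. S. (1978). Extremal properties of half-spaces for spherically invariant measures. *J. Soviet Math.* 9, 9–18.

Tukey, J. W. (1949). Comparing individual means in the analysis of variance. *Biometrics* 5, 99–114.

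White, H. (2000). A reality check for data snooping. *Econometrica* 68, 1097–1126.

## Appendix A: Proofs for the Gaussian model

Write $Y_i=\mu_i+\langle\ell_i,g\rangle$, where $g$ has the standard Gaussian law $\gamma$ on $\mathbb R^{m+1}$. Then $\sigma_{ij}=|\ell_i-\ell_j|$, so each $T_{ij}$ is an affine function of $g$ whose gradient has length one.

We use the isoperimetric inequality of Borell (1975) and Sudakov and Tsirel'son (1978) in the following form. If $E$ and $H$ are Borel sets and $H$ contains the closed ball of radius $z$ around every point of $E$, then $\gamma(H)\ge\Phi(\Phi^{-1}(\gamma(E))+z)$. Consequently,
$$
\gamma(H)\le\bar\Phi(h)\quad\Longrightarrow\quad\gamma(E)\le\bar\Phi(z+h).\tag{A.1}
$$
The counting step below is a deterministic version of the backwards analysis of records; see Seidel (1993).

**Proof of Theorem 1(1).** Let $N=\{i\ge1:\mu_i\le\mu_0\}$. For $i\in W\subseteq N$, define
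$$
\begin{aligned}
H(i,W)&=\big\{Y_i>Y_0,\ \#\{j\in W\setminus\{i\}:Y_j\ge Y_i\}\le r\big\},\\
E(i,W)&=\big\{T_{i0}>z,\ \#\{j\in W\setminus\{i\}:T_{ij}\le z\}\le r\big\}.
\end{aligned}
$$
If $T_{ij}(g)>z$ and $|g'-g|\le z$, then $T_{ij}(g')>0$. Hence (A.1) applies to $E(i,W)$ and $H(i,W)$.

Since $\mu_i\le\mu_0$, we have $\gamma(H(i,W))\le1/2$. Furthermore, no point belongs to more than $r+1$ of the sets $H(i,W)$, $i\in W$. Indeed, among any $r+2$ indices, one with the smallest $Y_i$ has $r+1$ others at least as large. Therefore $\sum_{i\in W}\gamma(H(i,W))\le r+1$. If $|W|=k$, it follows that some $i\in W$ satisfies
$$
\gamma(H(i,W))\le\min\{1/2,(r+1)/k\}=\bar\Phi(h_k).
$$

Start from $W_{|N|}=N$. For $k=|N|,\dots,1$, choose such an index $i_k\in W_k$ and put $W_{k-1}=W_k\setminus\{i_k\}$. This gives an enumeration of $N$ with $W_k=\{i_1,\dots,i_k\}$. It depends on $\mu$, $\Sigma$ and $r$, but not on $g$ or $z$. By (A.1),
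$$
\gamma(E(i_k,W_k))\le\bar\Phi(z+h_k).
$$

Suppose that $\hat A_r$ meets $N$, and let $k$ be the smallest index with $i_k\in\hat A_r$. Then $W_{k-1}$ is disjoint from $\hat A_r$. By Definition 2, $i_k$ is green against 0 and against all but at most $r$ members of $W_{k-1}$. Thus $E(i_k,W_k)$ occurs. A union bound over $k\le|N|\le m$ completes the proof. ∎

**Proof of Theorem 1(2).** If $U$ is standard normal, then $B_r(z)=\mathbb E\,\#\{k:h_k<U-z\}$. For $u\le0$, no $k$ satisfies $h_k<u$. For $u>0$, the inequality $h_k<u$ implies $k<(r+1)/\bar\Phi(u)$. With $M=\varphi/\bar\Phi$, we obtain
$$
B_r(z)\le(r+1)\int_0^\infty\frac{\varphi(z+u)}{\bar\Phi(u)}\,du=(r+1)e^{-z^2/2}\int_0^\infty M(u)e^{-zu}\,du .
$$
Now $M(0)=\sqrt{2/\pi}$ and $1-M'(u)=\operatorname{var}(U\mid U>u)>0$. Hence $M(u)\le\sqrt{2/\pi}+u$, and integration yields (2.2). ∎

For $r=0$ and $K\ge2$, the same count restricted to $k>K$ gives the remainder bound used in Section 3:
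$$
\begin{aligned}
\sum_{k>K}\bar\Phi(z+h_k)&\le\int_{h_K}^\infty\Big(\frac1{\bar\Phi(u)}-K\Big)\varphi(z+u)\,du\\
&\le e^{-z^2/2-zh_K}\Big(\frac{M(h_K)}z+\frac1{z^2}\Big)-K\bar\Phi(z+h_K).
\end{aligned}\tag{A.2}
$$

**Proof of Theorem 1(3).** Take $m=r+2$ and independent standard normal variables $g_1,\dots,g_{r+1}$. Put
$$
Y_0=0,\qquad Y_j=\varepsilon^jg_j\quad(1\le j\le r+1),\qquad Y_{r+2}=-Y_{r+1}.
$$
All means are zero, so every approval is false.

For $j\le r$, we have $T_{j0}=g_j$, and $T_{jl}\to g_j$ as $\varepsilon\downarrow0$ for every $l>j$. If $g_j>z$, the set $\{j\}$ is therefore $r$-separated for all small $\varepsilon$.

Next, $T_{r+1,0}=T_{r+1,r+2}=g_{r+1}$ and $T_{r+2,0}=T_{r+2,r+1}=-g_{r+1}$. If $|g_{r+1}|>z$, one of $\{r+1\}$ and $\{r+2\}$ is $r$-separated, with its exceptions among methods $1,\dots,r$.

The union of these $r+1$ independent events has probability $1-(1-\eta)^r(1-2\eta)$. Fatou's lemma gives the claim. ∎

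**Proof of Theorem 2.** Part 1 is Theorem 1(1) with $r=0$ and with $j$ as the standard model.

For part 2, repeat the enumeration with all $m+1$ methods and no standard. From a set $W_k$ of $k\ge2$ methods, remove one, $i_k$, that is the strict maximizer of $Y$ on $W_k$ with probability at most $1/k$. Call the last remaining method $i_1$. If a dominant set excludes $i_1$, its first member $i_k$ in this enumeration is green against all of $W_{k-1}$. By (A.1), such a set exists with probability at most
$$
\sum_{k\ge2}\bar\Phi\big(z+\bar\Phi^{-1}(1/k)\big)=B_0(z)-\eta .
$$
Because the means are equal, the map $g\mapsto-g$ changes the sign of every $T_{ij}$, and so replaces dominant sets by their complements. The same bound therefore holds for the existence of a dominant set containing $i_1$. Adding the two bounds proves the inequality. The asymptotic form follows from (2.2) and $B_0(z)\ge2\eta$.

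For part 3, carry out this enumeration within the set $L$ of best methods, obtaining $i_1\in L$. The top tier misses $i_1$ with probability at most $B_0(z)$. If it contains $i_1$ but not all of $L$, its intersection with $L$ is a dominant set of the submatrix on $L$ that contains $i_1$. By the preceding paragraph, this has probability at most $B_0(z)-\eta$. ∎

**Remark A.1.** Let $Y_0=0$ and $Y_i=\langle u_i,g\rangle$, where $g$ is standard normal in the plane and $u_1,u_2,u_3$ are unit vectors at angles of $120^\circ$. Label the methods so that $Y_a\ge Y_b\ge Y_c$. If $|g|>6z$, then $Y_a>3z$ and $Y_c<-3z$, so $a\succ0$ and $a\succ c$. Either $a\succ b$ and $\{a\}$ is dominant, or $Y_b\ge Y_a-\sqrt3z>z$ and $\{a,b\}$ is dominant. The probability of a false approval is thus at least $e^{-18z^2}$, which exceeds $2\bar\Phi(z)$ for small $z>0$.

## Appendix B: Proof of Theorem 3

**Part 1.** By Skorokhod's representation, we may assume that $Y-\mu$ and the $\hat\sigma_{ij}$ converge almost surely. Put $s_{ij}^2=\operatorname{var}(G_i-G_j)$ and
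$$
T^*_{ij}=(\mu_i-\mu_j+G_i-G_j)/s_{ij}.
$$
For every $n$, these statistics follow the Gaussian model. If $T_{ij}>z$, then
$$
T^*_{ij}>z\,\frac{\hat\sigma_{ij}}{s_{ij}}-\frac{2\|Y-\mu-G\|_\infty}{s_{ij}}.
$$
The right-hand side tends to $z$, whatever the values of $\mu$. Fix $\varepsilon\in(0,z)$. With probability tending to one, every green cell of $T$ at threshold $z$ is green for $T^*$ at threshold $z-\varepsilon$.

Each error event asserts the existence of an $r$-separated or dominant set of a specified kind. Such an event persists when green cells are added. The Gaussian bounds at $z-\varepsilon$ therefore bound the upper limits. They are continuous in $z$ by (2.2) and dominated convergence, so we may let $\varepsilon\downarrow0$. ∎

**Part 2.** The enumeration from Appendix A replaces the union over all subsets by a max–min statistic of moderate size. We smooth this statistic in the manner of Chernozhukov et al. (2013) and Peccati and Turchi (2023). Below, $C$ denotes universal constants, and we may assume $N\neq\emptyset$.

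Let $\xi_{t,ij}=(D_{t,ij}-\mathbb ED_{t,ij})/\sigma_{ij}$ and $a_{ij}=(\mu_i-\mu_j)/\sigma_{ij}$. Let $\xi_t^*$ be independent centred Gaussian arrays with the same covariances as the $\xi_t$. Put
$$
T^\circ=a+n^{-1/2}\sum_t\xi_t,\qquad T^*=a+n^{-1/2}\sum_t\xi_t^* .
$$
Then $T^\circ_{ij}=(Y_i-Y_j)/\sigma_{ij}$, and $T^*$ follows the Gaussian model with the same means and covariances of differences.

Take the enumeration $i_1,i_2,\dots$ of $N$ for this Gaussian model. For $Q\subseteq W_{k-1}$ with $|Q|\le r$, let $P(k,Q)$ be the set of pairs $(i_k,j)$ with $j\in\{0\}\cup(W_{k-1}\setminus Q)$. Define
$$
F(x)=\max_{k,Q}\ \min_{e\in P(k,Q)}x_e .
$$
The proof of Theorem 1(1) shows that a false approval implies $F(T)>z$. It also shows that $\mathbb P(F(T^*)>u)\le B_r(u)$ for all $u>0$.

There are at most $(m+1)^{r+1}$ pairs $(k,Q)$, and each $P(k,Q)$ has at most $m$ elements. With $\beta=(r+1)\log(m+1)/\varepsilon$, the function
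$$
F_\beta(x)=\frac1\beta\log\sum_{k,Q}\Big(\sum_{e\in P(k,Q)}e^{-\beta x_e}\Big)^{-1}
$$
therefore satisfies $|F_\beta-F|\le\varepsilon$.

The derivatives of order $s$ of $\beta^{-1}\log\sum_e \exp(\beta x_e)$ are $\beta^{s-1}$ times joint cumulants of the direction vectors under a probability distribution on the coordinates. The function $F_\beta$ is a composition of two layers of such functions, up to signs. By the chain rule, its $s$th derivative in a direction $v$ is at most $C\beta^{s-1}\|v\|_\infty^s$ in absolute value, for $s=1,2,3$.

Choose a smooth $\psi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,z-3\varepsilon]$, equals one on $[z-2\varepsilon,\infty)$, and satisfies $|\psi^{(s)}|\le C\varepsilon^{-s}$ for $s\le3$. As $\beta\varepsilon\ge\log2$, the third directional derivative of $f=\psi\circ F_\beta$ is bounded by $C\beta^2\varepsilon^{-1}\|v\|_\infty^3$.

Replace the $\xi_t$ by the $\xi_t^*$ one at a time. The first- and second-order Taylor terms have equal expectations, so
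$$
|\mathbb Ef(T^\circ)-\mathbb Ef(T^*)|\le \frac{C\beta^2}{\varepsilon n^{3/2}}\sum_{t=1}^n\mathbb E\big(\|\xi_t\|_\infty^3+\|\xi_t^*\|_\infty^3\big)\le\frac{C\beta^2\kappa\log^{3/2}(m+1)}{\varepsilon\sqrt n}.
$$
The last step uses the Gaussian maximal inequality, which gives
$$
\mathbb E\|\xi_t^*\|_\infty^3\le C\log^{3/2}(m+1)\max_e(\mathbb E\xi_{t,e}^2)^{3/2}\le C\log^{3/2}(m+1)\,\mathbb E\|\xi_t\|_\infty^3 .
$$

Finally, suppose that $\hat\sigma_{ij}/\sigma_{ij}\ge1-\varepsilon/z$ for all pairs. A false approval then implies $F(T^\circ)>z-\varepsilon$, and hence $f(T^\circ)=1$. On the other hand, $f(T^*)>0$ implies $F(T^*)>z-4\varepsilon$, so $\mathbb Ef(T^*)\le B_r(z-4\varepsilon)$. Combining these bounds and substituting the value of $\beta$ proves the assertion. ∎
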